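\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}

\title{\LARGE \bf Dissipative Bandwidth and Optimal Lossless Approximations of Scalar Linear Systems in the $L_2$ Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many states a lossless linear system needs in order to imitate a dissipative one. The systems are scalar and time invariant, the dissipative one has a continuous and integrable impulse response, and the error is the $L_2$ gain over $[0,\tau]$. For every tolerance $\epsilon>0$, we show that the minimal number of states divided by $\tau$ converges as $\tau\to\infty$. The limit is the infimal bandwidth on which a dissipative system within $H_\infty$ distance $\epsilon$ of the given one absorbs energy. We evaluate it for resistor-capacitor circuits. For fixed $\tau$, and dissipation that decays as a power of the frequency, we find the asymptotics of the best error with $n$ states, including the constant.
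\end{abstract}

\section{Introduction}

Friction and resistance are usually explained by letting energy spread over a large number of oscillators that individually lose nothing. Sandberg, Delvenne, and Doyle \cite{SDD06} made this picture into a theorem of systems theory. They proved that a scalar linear system with impulse response $g\in L_1\cap L_2$, $g'\in L_1$, is dissipative exactly when $g$ is a limit of lossless impulse responses in $L_2[0,\tau]$ for every $\tau$. The journal version \cite{SDD11} covers several ports and notes that the construction uses on the order of $\tau/\epsilon^2$ states for accuracy $\epsilon$. It also proposes the study of optimal lossless approximations under limits on energy and on the number of states.

Related work has been done in other fields. Discretizations of quantum heat baths by Gauss quadrature and other rules, with guarantees over finite times, are given in \cite{deVega15,Woods16,Trivedi21}. If damped modes are allowed, their number can often be kept independent of the horizon \cite{Huang26}, but such models are not lossless. The closest near-optimality result we know is \cite{Kapralov23}, where a positive semidefinite Toeplitz matrix is approximated by a Toeplitz matrix of low rank, with polylogarithmic losses. In our setting this corresponds to the Hermitian part of the input-output map. To our knowledge, the leading term of the minimal order has not been determined.

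Here we determine it for scalar time-invariant systems, with the error measured by the $L_2$ gain over $[0,\tau]$. The main result, Theorem~\ref{thm:long}, applies to every dissipative system with continuous and integrable impulse response, and to every $\epsilon>0$. It states that the minimal order $N(\tau,\epsilon)$ satisfies
\begin{equation*}
\lim_{\tau\to\infty}\frac{N(\tau,\epsilon)}{\tau}
=\frac1{2\pi}\inf_{\hat f}\,\bigl|\{\omega:\re\hat f(j\omega)>0\}\bigr|,
\end{equation*}
where $|\cdot|$ is Lebesgue measure and $\hat f$ ranges over the positive real functions with $\|\hat f-\hat g\|_\infty\le\epsilon$. The natural way to bound the order from below is to count large eigenvalues of the Hermitian part. This cannot give the formula: we exhibit two systems with the same limiting eigenvalue distribution such that, at the same tolerance, one needs no states and the other needs a number proportional to $\tau$. Our lower bound rests instead on a matrix identity for the harmonic measure of a circular segment.

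Two further results concern a given horizon. Assuming only that $g$ is continuous, Theorem~\ref{thm:equal} recovers the characterization in \cite{SDD06} with the gain bound $\pi g(0)\tau/n$, attained by one system of order at most $n$ for all $\tau$ at once. If, in addition, $g$ is integrable and $\re\hat g(j\omega)\sim c|\omega|^{-\alpha}$ with $c>0$, $\alpha>1$, then Theorem~\ref{thm:fixed} shows that the best error for a dissipative system is asymptotic to $c(\tau/\pi n)^\alpha$ as $n\to\infty$.

We proceed as follows: Section~\ref{sec:systems} introduces the systems and the error measure. In Section~\ref{sec:equal}, we analyze a simple approximation with equal weights. Optimal approximations are treated in Section~\ref{sec:fixed} for a fixed horizon and in Section~\ref{sec:long} for long horizons. The two longer proofs are placed in the appendices.

\section{Lossless/Causal and Dissipative Systems}
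\label{sec:systems}
Following \cite{SDD06}, a \emph{lossless/causal system} $L$ of order $n$ is
\begin{equation*}
\dot x(t)=Jx(t)+Bu(t),\qquad y(t)=B^Tx(t),\qquad x(t)\in\mathbb R^n,
\end{equation*}
with scalar $u$ and $y$, $J=-J^T$, and $(J,B)$ controllable. We take $x(0)=0$ and give the zero system order zero. The impulse responses of these systems are exactly the functions $\int e^{j\omega t}d\mu(\omega)$ with $\mu$ a positive symmetric measure with $n$ atoms. Indeed, a pair of atoms $\pm\omega$ corresponds to a $2\times2$ block of $J$, and an atom at zero to a $1\times1$ block.

The systems $G$ to be approximated are given by
\begin{equation*}
y(t)=\int_0^t g(t-s)u(s)ds,
\end{equation*}
with $g$ real and continuous on $[0,\infty)$. We call $G$ \emph{dissipative} if $\int_0^\tau yu\,dt\ge0$ for all $\tau$ and $u$. This says that $g(|t|)$ is positive definite. By Bochner's theorem,
\begin{equation}
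g(t)=\int e^{j\omega t}d\mu(\omega),\qquad t\ge0,
\label{eq:bochner}
\end{equation}
for a positive symmetric measure $\mu$ of mass $g(0)$. If $g$ is also integrable, with Laplace transform $\hat g$, then $d\mu=a\,d\omega/\pi$, where
\begin{equation*}
a(\omega)\triangleq\re\hat g(j\omega)
\end{equation*}
is nonnegative, even, continuous, and integrable. The hypotheses of \cite{SDD06} imply that $g$ is continuous and integrable.

We view systems as operators on the complex space $L_2[0,\tau]$, with induced norm $\|\cdot\|_\tau$, and write $\re G=(G+G^*)/2$. Recall that $\|G\|_\tau\le\|g\|_{L_1[0,\tau]}$ and $\|G\|_\tau\le\|\hat g\|_\infty$. For a lossless/causal system of order $n$, the energy balance reads
\begin{equation}
\re\langle Lu,u\rangle=\tfrac12|x(\tau)|^2,\qquad\text{so}\quad \re L\ge0,\quad\operatorname{rank}\re L\le n.
\label{eq:rank}
\end{equation}

\begin{definition}
The \emph{minimal order} $N(\tau,\epsilon)$ is the least order of a lossless/causal $L$ with $\|G-L\|_\tau\le\epsilon$. The \emph{best error} $\epsilon_n(\tau)$ is the infimum of $\|G-L\|_\tau$ over lossless/causal $L$ of order at most $n$.
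\end{definition}

\begin{remark}
A bound on the gain survives interconnection, however long the horizon. If the loop is closed over a resistor $k>0$, the two closed-loop maps differ by $(1+kG)^{-1}(G-L)(1+kL)^{-1}$, and both inverses are contractions by dissipativity. The gain also controls the fluctuations. If $x(0)$ is random with covariance $T$ times the identity, the output noise of $L$ has covariance operator $2T\re L$. This is within $2T\|G-L\|_\tau$ of the covariance $2T\re G$ prescribed by the fluctuation-dissipation theorem.
\end{remark}

We let $H_\infty$ be the space of bounded analytic functions on $\re s>0$ that are real for real $s$, and identify them with their boundary values. For real $\rho\in L_1(\mathbb R)$, put
\begin{equation*}
(\mathcal C\rho)(s)\triangleq\frac1\pi\int\frac{\rho(\omega)}{s-j\omega}d\omega .
\end{equation*}
This is the Laplace transform of $\pi^{-1}\int\rho(\omega)e^{j\omega t}d\omega$, so it has boundary values in $L_2$ if $\rho\in L_2$. Its real part is the Poisson integral of $\rho$. It follows that
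\begin{equation}
\hat f=\mathcal C\rho\qquad\text{if }\hat f\in H_\infty\text{ and }\rho(\omega)=\re\hat f(j\omega)\text{ is integrable},
\label{eq:cauchy}
\end{equation}
because the two sides have equal real parts and are real for real $s$.

\section{Lossless/Causal Approximations with Equal Weights}
\label{sec:equal}
In this section, we divide $\mu$ into $n$ parts of equal mass and replace each by an atom. Rules of this kind are common in simulations of heat baths, see for example \cite{Walters17}. The point of the next theorem is the bound on the gain. The second bound has the order already found in \cite{SDD11}, and shows that the statement contains Theorem~1 of \cite{SDD06}.

\begin{theorem}
\label{thm:equal}
Assume that $g$ is continuous on $[0,\infty)$. Then $G$ is dissipative if and only if for each $n\ge1$ there is a lossless/causal system $L_n$ of order at most $n$, with impulse response $l_n$, such that for all $\tau>0$
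\begin{equation}
\|G-L_n\|_\tau\le\frac{\pi g(0)\tau}{n},\qquad
\|g-l_n\|_{L_2[0,\tau]}^2\le\frac{8\pi g(0)^2\tau}{n}.
\label{eq:equal}
\end{equation}
\end{theorem}
\begin{proof}
If (\ref{eq:equal}) holds, then $\re G\ge0$ on every horizon by (\ref{eq:rank}). Conversely, let $G$ be dissipative. We may assume $g(0)>0$. Let $\omega_i$ be the midpoint of the set of quantiles of $\mu/g(0)$ at level $(i-\frac12)/n$, for $i=1,\dots,n$. The measure $\mu_n=(g(0)/n)\sum_i\delta_{\omega_i}$ is symmetric, and so defines a system $L_n$. The function $D(\omega)=(\mu-\mu_n)((-\infty,\omega])$ vanishes at $\pm\infty$ and satisfies $|D|\le g(0)/2n$.

Take real smooth $u,v$ supported in $(0,\tau)$, and put
\begin{equation*}
p(t)=\int u(s)v(s+t)ds,\qquad\Psi(\omega)=\int_0^\infty p(t)e^{j\omega t}dt .
\end{equation*}
By (\ref{eq:bochner}) and integration by parts,
\begin{equation*}
\langle(G-L_n)u,v\rangle=\int\Psi\,d(\mu-\mu_n)=-\int\Psi'D\,d\omega .
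\end{equation*}
Since $p$ is supported in $[-\tau,\tau]$, we have $\Psi'(\omega)=j\int_{\mathbb R}\Delta(t)p(t)e^{j\omega t}dt$, with $\Delta(t)=(\tau-|t-\tau|)_+$. The triangle $\Delta$ is a translate of a positive definite function of height $\tau$, so it is the Fourier transform of a measure of total variation $\tau$. Hence
\begin{equation*}
\|\Psi'\|_{L_1}\le\tau\|\hat p\|_{L_1}\le2\pi\tau\|u\|_{L_2}\|v\|_{L_2},
\end{equation*}
which gives the first bound.

On $L_2[0,2\tau]$, the operator $2\re(G-L_n)$ has kernel $(g-l_n)(|t-s|)$ and norm at most $4\pi g(0)\tau/n$. It is a difference of two positive operators of trace $2\tau g(0)$. Its squared Hilbert-Schmidt norm is therefore at most $16\pi g(0)^2\tau^2/n$. It is also at least $2\tau\|g-l_n\|^2_{L_2[0,\tau]}$, which gives the second bound.
\end{proof}

\begin{remark}
The order $g(0)\tau/n$ cannot be improved in general. For $g(t)=(n+1)^{-1}\sum_{m=0}^ne^{2\pi j(m-n/2)t/\tau}$, the operator $\re G$ has the eigenvalue $\tau/(2n+2)$ with multiplicity $n+1$. Thus $\epsilon_n(\tau)\ge\tau/(2n+2)$ by (\ref{eq:rank}).
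\end{remark}

\section{Optimal Approximations over a Fixed Horizon}
\label{sec:fixed}
For a particular system, one can do much better than (\ref{eq:equal}) by spending almost no states above a cutoff frequency $\Omega$. The dissipation above $\Omega$ must then be cancelled by a causal system of small gain. The next proposition does this with the least possible gain.

\begin{proposition}
\label{prop:cancel}
Assume that, for a nonzero positive measure $\sigma$,
\begin{equation}
a_0(\omega)=\int_{(0,\infty)}e^{-\beta\omega^2}d\sigma(\beta)<\infty,\qquad\omega\ne0 .
\label{eq:mixture}
\end{equation}
For each $\Omega>0$ there is an $h\in H_\infty$, continuous on $\re s\ge0$, such that
\begin{equation*}
\|h\|_\infty=a_0(\Omega),\qquad0<h(0)<a_0(\Omega),\qquad\re h(j\omega)=a_0(\omega)\quad\text{for }|\omega|\ge\Omega .
\end{equation*}
\end{proposition}
\begin{proof}
The function $\kappa(t)=\int(\pi\beta)^{-1/2}e^{-t^2/4\beta}e^{-\beta\Omega^2}d\sigma(\beta)$ is positive, and $\int_0^\infty\kappa(t)\cos yt\,dt=a_0(\sqrt{y^2+\Omega^2})$ for real $y$. Put
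\begin{equation*}
h(s)=\int_0^\infty\kappa(t)e^{-t\sqrt{s^2+\Omega^2}}dt .
\end{equation*}
The principal root is analytic with positive real part on $\re s>0$. It extends continuously to the axis, with values $\pm j\sqrt{\omega^2-\Omega^2}$ for $|\omega|\ge\Omega$. Since $\int_0^\infty\kappa=a_0(\Omega)$, all three properties follow.
\end{proof}

The powers $|\omega|^{-\alpha}$, $\alpha>0$, have the form (\ref{eq:mixture}). This leads to the following result.

\begin{theorem}
\label{thm:fixed}
Assume that $G$ is dissipative, that $g$ is continuous and integrable on $[0,\infty)$, and that $|\omega|^\alpha a(\omega)\to c$ as $|\omega|\to\infty$, where $c>0$ and $\alpha>1$. Then for every $\tau>0$
\begin{equation*}
\epsilon_n(\tau)=(c+o(1))\left(\frac{\tau}{\pi n}\right)^\alpha,\qquad n\to\infty .
\end{equation*}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:fixed}.
\end{proof}

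The lower bound is an eigenvalue estimate of a classical type \cite{Widom63}. What is new is that a lossless/causal system attains it for the whole input-output map. The theorem covers every nonzero dissipative system with a stable, strictly proper, rational transfer function, since $a$ is then a nonzero rational function of $\omega^2$ that vanishes at infinity. If such a system has $g'(0)\neq0$, then $\alpha=2$ and $c=|g'(0)|$.

\section{Optimal Approximations over Long Horizons}
\label{sec:long}
In this section, we fix the tolerance and let the horizon grow. No assumption on the shape or the decay rate of $a$ is needed.

\subsection{Dissipative bandwidth}
A system that absorbs energy only on a compact set $S$ of frequencies can be imitated by oscillators placed in $S$ at spacing about $2\pi/\tau$. This takes about $|S|\tau/2\pi$ states, the familiar time-bandwidth product \cite{Landau62}. We may use the tolerance to make $S$ small first.

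\begin{definition}[Dissipative bandwidth]
The \emph{dissipative bandwidth} of $G$ at tolerance $\epsilon$ is
\begin{equation*}
R(\epsilon)\triangleq\frac1{2\pi}\inf_{\hat f}\,\bigl|\{\omega\in\mathbb R:\re\hat f(j\omega)>0\}\bigr|,
\end{equation*}
where the infimum is over all $\hat f\in H_\infty$ with $\re\hat f\ge0$ and $\|\hat f-\hat g\|_\infty\le\epsilon$.
\end{definition}

A lossless approximation has more freedom than this procedure uses, since it may return energy as echoes long before time $\tau$ and may do anything afterwards. The main theorem says that this freedom saves nothing to leading order.

\begin{theorem}
\label{thm:long}
Assume that $G$ is dissipative and that $g$ is continuous and integrable on $[0,\infty)$. Then for every $\epsilon>0$
\begin{equation*}
\lim_{\tau\to\infty}\frac{N(\tau,\epsilon)}{\tau}=R(\epsilon)<\infty .
\end{equation*}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:long}.
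\end{proof}

\subsection{Evaluation of the bandwidth}
\begin{proposition}
\label{prop:evaluate}
Let $G$ satisfy the assumptions of Theorem~\ref{thm:long}.
\begin{itemize}
\item[(i)] $R(\epsilon)\ge|\{\omega:a(\omega)>\epsilon\}|/2\pi$.
\item[(ii)] If $a$ has the form (\ref{eq:mixture}) and $0<\epsilon<a(0)$, then $R(\epsilon)=\Omega/\pi$, where $\Omega>0$ solves $a(\Omega)=\epsilon$.
\item[(iii)] $R(\epsilon)=0$ if and only if $\epsilon\ge\|\hat g\|_\infty$.
\end{itemize}
\end{proposition}
\begin{proof}
Every admissible $\hat f$ has $\re\hat f\ge a-\epsilon$, which gives (i). In (ii), $a$ is strictly decreasing in $|\omega|$. Take $\hat f=\hat g-h$, with $h$ from Proposition~\ref{prop:cancel}. Its real part is zero for $|\omega|\ge\Omega$ and at least $a(\omega)-a(\Omega)\ge0$ otherwise, so the bound (i) is attained. In (iii), if $\epsilon\ge\|\hat g\|_\infty$ we take $\hat f=0$. If $R(\epsilon)=0$, a minimizing sequence is uniformly bounded, so its real parts tend to zero in $L_1$. By (\ref{eq:cauchy}) it tends to zero pointwise in $\re s>0$, and hence $|\hat g|\le\epsilon$.
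\end{proof}

\begin{example}
A stable, strictly proper resistor-capacitor impedance is a sum of terms $k/(s+b)$ with $k,b>0$. Since $b/(b^2+\omega^2)=\int_0^\infty be^{-\beta b^2}e^{-\beta\omega^2}d\beta$, part (ii) applies. For a unit resistor in parallel with a unit capacitor, $\hat g(s)=1/(s+1)$, Theorems~\ref{thm:long} and \ref{thm:fixed} give
\begin{equation*}
N(\tau,\epsilon)\sim\frac\tau\pi\sqrt{\frac1\epsilon-1}\quad(\tau\to\infty,\ 0<\epsilon<1),
\qquad\epsilon_n(\tau)\sim\frac{\tau^2}{\pi^2n^2}\quad(n\to\infty).
\end{equation*}
\end{example}

\begin{example}
For $0<\delta<1$, let $a_\delta$ be the even piecewise linear function that rises from $0$ at $|\omega|=1$ to $1$ at $|\omega|=1+\delta$, falls to $0$ at $|\omega|=2$, and vanishes elsewhere. The system $G_\delta$ with $\hat g_\delta=\mathcal Ca_\delta$ is dissipative, and its impulse response is continuous and $O(t^{-2})$. We have $0\le\re G_\delta\le1$ and $|\{a_\delta>y\}|=2(1-y)$ for $0<y<1$. By the Kac-Murdock-Szeg\H o theorem \cite{KMS53}, $\re G_\delta$ has $(1-y)\tau/\pi+o(\tau)$ eigenvalues above $y$, whatever $\delta$ is. On the other hand,
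\begin{equation*}
\operatorname{Im}\hat g_\delta(j)=\frac1\pi\int\frac{a_\delta(\omega)}{\omega-1}d\omega\ge\frac1\pi\left(\log\frac1\delta-\frac14\right).
\end{equation*}
Fix any $\epsilon\ge\|\hat g_{1/2}\|_\infty$. Then $G_{1/2}$ needs no states at all. For small $\delta$, part (iii) shows that the minimal order of $G_\delta$ grows linearly in $\tau$. The limiting eigenvalue distribution of $\re G$ therefore does not determine $R(\epsilon)$, even up to a constant factor.
\end{example}

\section{Conclusions}
We have studied optimal lossless approximations, in the $L_2$ gain, of scalar dissipative systems with continuous and integrable impulse responses. Over long horizons, the number of states needed per unit time is the dissipative bandwidth. Over a fixed horizon, a power law in the dissipation gives a power law for the best error, with an explicit constant. The bandwidth is defined by a variational problem, which we solved in closed form for the class (\ref{eq:mixture}) but not in general. The proof of Theorem~\ref{thm:long} uses conformal mapping in the plane, and we leave the case of several ports open.

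\appendix
\section{Proof of Theorem~\ref{thm:fixed}}
\label{app:fixed}
Fix $0<\eta<1$ and put $c'=(1-\eta^2)c$. Choose $\omega_0>0$ such that
\begin{equation}
0\le a(\omega)-c'|\omega|^{-\alpha}\le2\eta^2c|\omega|^{-\alpha},\qquad|\omega|\ge\omega_0 .
\label{eq:tail}
\end{equation}

We begin with the lower bound. Let $L$ have order at most $n$, and put $l=\lceil\sqrt n\rceil$ and $d=n+l+1$. By counting dimensions, the span of $\sin(i\pi t/\tau)$, $1\le i\le d$, contains an input $u$ of unit norm that gives $x(\tau)=0$ in $L$ and is orthogonal to the polynomials of degree less than $l$. Extend $u$ by zero. Then $|\hat u|^2/2\pi$ is a probability density with second moment $\|\dot u\|^2\le(\pi d/\tau)^2$. By Taylor's formula, $|\hat u|\le\sqrt\tau(\omega_0\tau)^l/l!$ on $[-\omega_0,\omega_0]$. We also have $a\ge c'(1+\omega^2)^{-\alpha/2}-c'1_{[-\omega_0,\omega_0]}$. Now (\ref{eq:rank}) and Jensen's inequality in the variable $\omega^2$ give
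\begin{equation*}
\|G-L\|_\tau\ge\re\langle Gu,u\rangle=\frac1{2\pi}\int a|\hat u|^2d\omega
\ge c'\left(1+\frac{\pi^2d^2}{\tau^2}\right)^{-\alpha/2}-o(n^{-\alpha}),
\end{equation*}
uniformly in $L$. As $d\sim n$ and $\eta$ is arbitrary, the lower bound follows.

For the upper bound, take $h$ from Proposition~\ref{prop:cancel} with $a_0=|\omega|^{-\alpha}$ and cutoff $1$. Put $H(s)=b/(s+b)-h(s)$, with $0<b\le\eta$ so small that $\|H\|_\infty\le1+\eta^2$. To see that this is possible, note that $|b/(j\omega+b)|\le\sqrt b$ for $|\omega|\ge\sqrt b$. For $|\omega|<\sqrt b$, the value $h(j\omega)$ is close to $h(0)$, and $b/(j\omega+b)-h(0)$ lies on the circle with diameter $[-h(0),1-h(0)]$, inside the unit disc. For large $\Omega$, define
\begin{equation*}
\hat f(s)=\hat g(s)+c'\Omega^{-\alpha}H(s/\Omega),\qquad\rho(\omega)=\re\hat f(j\omega).
\end{equation*}
Then $\|\hat f-\hat g\|_\infty\le c\Omega^{-\alpha}$, and $\rho\ge0$. The latter holds for $|\omega|\le\omega_0$ because $H(0)>0$. It holds for $\omega_0\le|\omega|\le\Omega$ because $a\ge c'\Omega^{-\alpha}$ and $\re H\ge-1$. For $|\omega|\ge\Omega$ it follows from (\ref{eq:tail}) and
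\begin{equation*}
\rho=a-c'|\omega|^{-\alpha}+c'\Omega^{-\alpha}\frac{b^2}{b^2+\omega^2/\Omega^2}.
\end{equation*}
This formula also gives $\int_{|\omega|>\Omega}\rho\le C\eta^2\Omega^{1-\alpha}$, with $C$ depending only on $c$ and $\alpha$.

By (\ref{eq:cauchy}), the measure of $\hat f$ in (\ref{eq:bochner}) is $\rho\,d\omega/\pi$. We approximate its part outside $[-\Omega,\Omega]$ by Theorem~\ref{thm:equal}, with $\lceil\eta\Omega\tau\rceil$ states. The error is at most $C\eta\Omega^{-\alpha}$.

The remaining part $\mu_0$ has mass bounded in $\Omega$. We treat it by matching trigonometric moments, in the spirit of \cite{Beylkin02}. Put $t_0=\pi/((1+\eta)\Omega)$ and $m=\lceil(1+\eta)\tau/t_0\rceil$. Carath\'eodory's theorem \cite[Chapter~4]{GS58} says that a singular positive semidefinite Toeplitz matrix of size $m+2$ is the moment matrix of a unique positive measure on the circle, and that this measure has at most $m+1$ atoms. Form the real Toeplitz matrix of the moments $\int e^{jkt_0\omega}d\mu_0$, $|k|\le m+1$, and increase its two corner entries until it is singular. The resulting measure is symmetric by uniqueness. Splitting a possible atom at angle $\pi$, we get a positive symmetric measure $\nu$ on $[-\pi/t_0,\pi/t_0]$, with at most $m+2$ atoms, that has the moments of $\mu_0$ for $|k|\le m$.

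Let $0\le\psi\le1$ be smooth, supported in $(-\pi,\pi)$, and equal to one for $|\vartheta|\le\pi/(1+\eta)$. On $[-\pi/t_0,\pi/t_0]$, the function $\psi(t_0\omega)e^{j\omega t}$ has Fourier coefficients $\hat\psi(k-t/t_0)/2\pi$. For $t\in[0,\tau]$ we have $m-t/t_0\ge\eta\tau/t_0$, so the coefficients with $|k|>m$ have absolute sum $O(\Omega^{-K})$ for every $K$. Therefore
\begin{equation*}
\int\psi(t_0\omega)e^{j\omega t}d\nu-\int e^{j\omega t}d\mu_0=O(\Omega^{-K}),
\end{equation*}
uniformly on $[0,\tau]$. The two measures have equal mass, so the case $t=0$ gives $\int(1-\psi(t_0\omega))d\nu=O(\Omega^{-K})$. We may thus delete $\psi$ above. Replacing $\mu_0$ by $\nu$ costs $o(\Omega^{-\alpha})$ in the gain.

Altogether, we have a lossless/causal system of order at most
\begin{equation*}
\bigl((1+\eta)^2+\pi\eta\bigr)\Omega\tau/\pi+4
\end{equation*}
and error at most $(c+C\eta+o(1))\Omega^{-\alpha}$. Choose $\Omega$ so that this bound on the order equals $n$. Letting $n\to\infty$ and then $\eta\to0$ proves the upper bound.

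\section{Proof of Theorem~\ref{thm:long}}
\label{app:long}
Positive multiples of lossless/causal systems are lossless/causal, so we may scale $G$ and assume $\epsilon=1$. We compare both $N(\tau,1)/\tau$ and $R(1)$ with an integral of harmonic measures.

\subsection{The harmonic measure of a segment}
For $x\ge0$ and $|z|<1$, put $\gamma=\gamma(x)=\arccos(-\min\{x,1\})\in[\pi/2,\pi]$ and
\begin{equation}
r(x,z)\triangleq2-\frac\pi\gamma+\frac2\gamma\sum_{k=1}^\infty\frac{\sin k\gamma}{k}\re z^k .
\label{eq:r}
\end{equation}
This function is jointly continuous, harmonic in $z$, unchanged under $z\mapsto\bar z$, and equal to one for $x\ge1$. The next identity is modeled on the use of phases for sectorial matrices, see \cite{Wang20}.

\begin{proposition}
\label{prop:matrix}
Let $0\le x<1$ and $\zeta=e^{j\gamma}$. Let $W$ be a $d\times d$ matrix with $\|W\|<1$ and eigenvalues $z_i$. Put $D=1-W^*W$, and let $\xi_i$ be the eigenvalues of $2D^{-1/2}(x+\re W)D^{-1/2}$. Then
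\begin{equation*}
\sum_{i=1}^dr(x,z_i)=\sum_{i=1}^dA(\xi_i),\qquad A(\xi)\triangleq\frac1\gamma\arg(1+\zeta\xi),
\end{equation*}
where the argument is taken in $(\gamma-\pi,\gamma)$.
\end{proposition}
\begin{proof}
From $\zeta^2+2x\zeta+1=0$ we obtain
\begin{equation*}
(\zeta-W^*)(W-\zeta)=D+2\zeta(x+\re W).
\end{equation*}
Taking determinants gives
\begin{equation*}
\prod_i(-\zeta^2)(1-\bar\zeta\bar z_i)(1-\bar\zeta z_i)=\det D\,\prod_i(1+\zeta\xi_i).
\end{equation*}
By the series for the logarithm, $\gamma r(x,z_i)$ is an argument of the $i$th factor on the left. Since $\det D>0$, the claim holds modulo $2\pi/\gamma$. Both sides are continuous along $sW$, $0\le s\le1$. They agree at $s=0$, where $1+\zeta\xi_i=-\zeta^2$ has argument $2\gamma-\pi$.
\end{proof}

The function $A$ is increasing, with $A(0)=0$ and $A<1$. For $0\le\xi\le1$ we have $\gamma A(\xi)\le\arcsin\xi$, so $A(\xi)\le\xi$. Moreover, $A(\xi)+A(1/\xi)=1$ for $\xi>0$. The case $d=1$ therefore gives
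\begin{equation}
(1-1/\xi)_+\le r(x,z)\le\min\{1,\xi\}\qquad\text{if}\quad\xi=\frac{2(x+\re z)}{1-|z|^2}\ge0 .
\label{eq:scalar}
\end{equation}
This is also true for $x\ge1$, where $\xi\ge1$. For $x<1$, it shows that $r(x,\cdot)$ is the harmonic measure of the circular arc in the segment
\begin{equation*}
S_x=\{z:|z|<1,\ x+\re z>0\}.
\end{equation*}

Now let $E$ be a matrix with $\|E\|\le1$ and eigenvalues $z_i$, and let $0<\theta<1$. Then for all $x\ge0$
\begin{equation}
\sum_ir(\theta x,\theta z_i)\le\tr\chi(x+\re E),\qquad\chi(\lambda)\triangleq\min\{1,C_\theta\lambda_+\},
\label{eq:matrix}
\end{equation}
where $C_\theta=2\theta/(1-\theta^2)$. If $\theta x<1$, apply Proposition~\ref{prop:matrix} to $\theta x$ and $\theta E$. Since $D\ge1-\theta^2$, the min-max principle gives $\xi_i\le C_\theta(\lambda_i)_+$, where $\lambda_i$ are the eigenvalues of $x+\re E$ in the same order. If $\theta x\ge1$, then $C_\theta\lambda_i\ge1$, and both sides of (\ref{eq:matrix}) equal the dimension.

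For $|z|=1$, we set $r(x,z)=0$ if $x+\re z=0$ and $r(x,z)=1$ if $x+\re z>0$. Let $\mathcal W$ be the set of $w\in H_\infty$ with $\|w\|_\infty\le1$ for which
\begin{equation*}
\rho_w(\omega)\triangleq a(\omega)+\re w(j\omega)
\end{equation*}
is nonnegative and integrable. Define
\begin{equation*}
\mathcal I(w)\triangleq\frac1{2\pi}\int r(a(\omega),w(j\omega))d\omega,\qquad\mathcal I_*\triangleq\inf_{w\in\mathcal W}\mathcal I(w).
\end{equation*}
If $\hat f$ is admissible for $R(1)$ and $\{\re\hat f>0\}$ has finite measure, then $w=\hat f-\hat g$ lies in $\mathcal W$, and $r(a,w)$ is at most the indicator of that set. Hence $\mathcal I_*\le R(1)$. Also, $N(\tau,1)/\tau$ is bounded as $\tau\to\infty$ by Theorem~\ref{thm:equal}. It is thus enough to prove
\begin{gather}
\mathcal I_*\le\liminf_{\tau\to\infty}N(\tau,1)/\tau,\label{eq:lower}\\
R(1)\le\mathcal I_*,\qquad\limsup_{\tau\to\infty}N(\tau,1)/\tau\le\mathcal I_* .\label{eq:upper}
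\end{gather}

\subsection{The lower bound}
Let $\tau\to\infty$ along a sequence on which $N(\tau,1)/\tau$ tends to its lower limit $\nu$. Let $L$ be a system of order $N(\tau,1)$ such that $E=L-G$ has $\|E\|_\tau\le1$.

\subsubsection*{A limiting error function}
A bounded function $\varphi$ of frequency acts on $L_2(\mathbb R)$ as a Fourier multiplier, which we also denote by $\varphi$. Let $P$ be the projection onto $L_2[0,\tau]$. Sarason's theorem \cite[Theorem~1]{Sarason67}, for the inner function $e^{-s\tau}$, says that an operator on $L_2[0,\tau]$ that commutes with the truncated right shifts equals $P\varphi P$ for a bounded analytic $\varphi$ on $\re s>0$ of the same norm. As $E$ is real, we can average $\varphi(s)$ with $\overline{\varphi(\bar s)}$. This gives $E=Pw_\tau P$ with $w_\tau\in H_\infty$ and $\|w_\tau\|_\infty\le1$. By causality, $E^k=Pw_\tau^kP$.

By Montel's theorem, we may assume that $w_\tau\to w$ locally uniformly in $\re s>0$. Since Poisson kernels span a dense subspace of $L_1$, we have $w_\tau^k\to w^k$ weak-$*$ on the axis, for every $k$. For $u$ with compact support in $[0,\infty)$, (\ref{eq:rank}) gives $\int(a+\re w_\tau)|\hat u|^2\ge0$ for large $\tau$, and so $\int\rho_w|\hat u|^2\ge0$. By translation and density this holds for all $u\in L_2(\mathbb R)$. Hence $\rho_w\ge0$.

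\subsubsection*{Localization in frequency}
Fix $0<\theta<1$, $M>0$, and $\eta>0$. Divide $[-M,M)$ into finitely many intervals $I$, on each of which $|a-a_I|\le\eta$ for a constant $a_I\ge0$. Let $\Lambda_I$ be the multiplier $1_I$. The functions $u_m(t)=\tau^{-1/2}e^{j\omega_mt}$, $\omega_m=2\pi m/\tau$, form an orthonormal basis of $L_2[0,\tau]$. Let $Q_I$ project onto the span of those with $\omega_m\in I$. Its rank is $d_I=\tau|I|/2\pi+O(1)$.

We have $|\hat u_m|^2\le4/(\tau(\omega-\omega_m)^2)$. Treating separately the $O(\sqrt\tau)$ frequencies $\omega_m$ within $\tau^{-1/2}$ of the ends of $I$, we get the first of the estimates
\begin{equation*}
\|(1-\Lambda_I)Q_I\|_{\HS}^2=O(\sqrt\tau),\qquad\|\Lambda_I(P-Q_I)\|^2_{\HS}=O(\sqrt\tau)
\end{equation*}
in the Hilbert-Schmidt norm. The second follows from the first, because $\|\Lambda_IP\|_{\HS}^2=\tau|I|/2\pi$. Now write $\varphi=\Lambda_I\varphi\Lambda_I+(1-\Lambda_I)\varphi(1-\Lambda_I)$, and use $\tr P\Lambda_I\varphi\Lambda_IP=(\tau/2\pi)\int_I\varphi$. Uniformly over bounded sets of multipliers, we obtain
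\begin{equation}
\|(P-Q_I)\varphi Q_I\|_{\HS}=o(\sqrt\tau),\qquad\tr Q_I\varphi Q_I=\frac\tau{2\pi}\int_I\varphi\,d\omega+o(\tau).
\label{eq:local}
\end{equation}

Let $E_I=Q_IEQ_I$, regarded as a $d_I\times d_I$ matrix with eigenvalues $z_{I,i}$. For fixed $k\ge1$,
\begin{equation*}
E^kQ_I-E_I^k=\sum_{i=0}^{k-1}E^i(P-Q_I)EQ_IE_I^{k-1-i}
\end{equation*}
has Hilbert-Schmidt norm $o(\sqrt\tau)$. Since $\|Q_I\|_{\HS}=O(\sqrt\tau)$, (\ref{eq:local}) and weak-$*$ convergence give
\begin{equation*}
\tr E_I^k=\tr Q_Iw_\tau^kQ_I+o(\tau)=\frac\tau{2\pi}\int_Iw^kd\omega+o(\tau).
\end{equation*}
We insert this in the series (\ref{eq:r}), whose $k$th term is now $O(\theta^kd_I)$, and obtain
\begin{equation}
\sum_ir(\theta a_I,\theta z_{I,i})=\frac\tau{2\pi}\int_Ir(\theta a_I,\theta w)d\omega+o(\tau).
\label{eq:moments}
\end{equation}

\subsubsection*{Counting the states}
Let $Q=\sum_IQ_I$, which has rank $d=M\tau/\pi+O(1)$. On its range, compare
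\begin{equation*}
X=Q(\re L)Q=QaQ+Q(\re E)Q,\qquad X'=\bigoplus_I(a_I+\re E_I).
\end{equation*}
By (\ref{eq:local}), the off-diagonal blocks of $Q(\re E)Q$ have Hilbert-Schmidt norm $o(\sqrt\tau)$, and
\begin{equation*}
\|Q(a-a_I)Q_I\|_{\HS}^2\le\tr Q_I(a-a_I)^2Q_I\le\eta^2d_I+o(\tau).
\end{equation*}
Thus $\|X-X'\|_{\HS}\le\eta\sqrt d+o(\sqrt\tau)$. By (\ref{eq:rank}), $\tr\chi(X)\le\operatorname{rank}X\le N(\tau,1)$. The function $\chi$ has Lipschitz constant $C_\theta$, so the Hoffman-Wielandt and Cauchy-Schwarz inequalities give
\begin{equation*}
\tr\chi(X')\le\tr\chi(X)+C_\theta\sqrt d\,\|X-X'\|_{\HS}\le N(\tau,1)+C_\theta\eta d+o(\tau).
\end{equation*}
Together with (\ref{eq:matrix}) and (\ref{eq:moments}), this yields
\begin{equation*}
\frac1{2\pi}\sum_I\int_Ir(\theta a_I,\theta w)d\omega\le\nu+C_\theta\eta M/\pi .
\end{equation*}
Let $\eta\to0$, using that $r$ is uniformly continuous for $|z|\le\theta$, and then let $M\to\infty$. As $r(\theta a,\theta w)\ge0$, we find
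\begin{equation}
\frac1{2\pi}\int r(\theta a,\theta w)d\omega\le\nu\qquad\text{for all }0<\theta<1 .
\label{eq:theta}
\end{equation}

First take $\theta$ so small that $\theta a\le1/2$. Then $\sin\gamma\ge\sqrt3/2$, and the value $\xi$ in (\ref{eq:scalar}) at $(\theta a,\theta w)$ is bounded and at least $2\theta\rho_w$. Since $\arg(1+\zeta\xi)\ge\xi\sin\gamma/(1+\xi)$, (\ref{eq:theta}) shows that $\rho_w$ is integrable. So $w\in\mathcal W$.

Next let $\theta\to1$. We have $\liminf r(\theta a,\theta w)\ge r(a,w)$, by continuity where $|w|<1$ and by (\ref{eq:scalar}) where $|w|=1$. Fatou's lemma gives $\mathcal I(w)\le\nu$, which proves (\ref{eq:lower}).

\subsection{The upper bound}
Take $w\in\mathcal W$. The first two steps regularize $w$ with an arbitrarily small increase of $\mathcal I(w)$. The third turns harmonic measure into Lebesgue measure, and the last produces the lossless system.

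\subsubsection*{Making the error bound strict}
By (\ref{eq:cauchy}), $w=\mathcal C(\rho_w-a)$, and $\rho_w-a$ is bounded and integrable. So $w$ is square integrable on the axis, and $Y=\{|w|>1/2\}$ has finite measure. In particular $w$ is not the constant $-1$, and hence $w\ne-1$ almost everywhere.

Simply scaling $w$ does not work on the set $Z=\{|w|=1,\ \rho_w=0\}\subset Y$, where $w$ is at a corner of the segment. Almost everywhere on $Z$ we have $a<1$ and $w=e^{\pm j\gamma(a)}$. Put $\phi=\mp(\gamma(a)-\pi/2)$ on $Z$ and $\phi=0$ elsewhere. Then $\phi$ is odd, lies in $L_1\cap L_2$, and satisfies $|\phi|<\pi/2$. The analytic function $p=\exp(j\mathcal C\phi)$ is real for real $s$ and has $\re p\ge0$. Almost everywhere, its boundary values are finite and nonzero with argument $\phi$. For $t>0$, let
\begin{equation*}
w_t=\frac w{1+tp}\in H_\infty .
\end{equation*}
Then $|w_t|\le|w|$ and $|w_t|<1$ almost everywhere. Outside $Z$ we have $p>0$, so $a+\re w_t$ is a convex combination of $a$ and $\rho_w$. On $Z$ we have $\re w=-a$ and $\re(wp)=0$, so $\re(w\bar p)=-2a\re p$. It follows that on $Z$
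\begin{equation*}
a+\re w_t=\frac{at^2|p|^2}{|1+tp|^2}\in[0,a],\qquad
\frac{2(a+\re w_t)}{1-|w_t|^2}\le\frac{at|p|^2}{\re p}.
\end{equation*}
Thus $w_t\in\mathcal W$. By (\ref{eq:scalar}), $r(a,w_t)\to0$ on $Z$ as $t\to0$, and so $\limsup r(a,w_t)\le r(a,w)$ almost everywhere. By (\ref{eq:scalar}) again, $r(a,w_t)$ is dominated by the integrable function $1_Y+3(a+\rho_w)$. Hence $\limsup\mathcal I(w_t)\le\mathcal I(w)$.

For fixed $t$ we have $\theta w_t\in\mathcal W$, and $\mathcal I(\theta w_t)\to\mathcal I(w_t)$ as $\theta\uparrow1$, with the same dominating function. We may therefore assume $\|w\|_\infty<1$.

\subsubsection*{Smoothing}
Let $\psi_\delta$ be a smooth even probability density supported in $[-\delta,\delta]$. Put $\tilde\rho=(\rho_w1_{[-M,M]})*\psi_\delta$ and $\tilde w=\mathcal C\tilde\rho-\hat g$. On the axis, (\ref{eq:cauchy}) gives
\begin{equation*}
\|\tilde w-w*\psi_\delta\|_\infty\le\|\hat g*\psi_\delta-\hat g\|_\infty+\|\mathcal C\psi_\delta\|_\infty\int_{|\omega|>M}\rho_w\,d\omega .
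\end{equation*}
Since $\hat g$ is uniformly continuous, the right side tends to zero if $\delta\to0$ and $M\to\infty$ fast enough. Then $\limsup\|\tilde w\|_\infty<1$ and $\tilde\rho\to\rho_w$ in $L_1$. Along a subsequence, $\tilde w\to w$ almost everywhere. By (\ref{eq:scalar}), $r(a,\tilde w)$ is at most a fixed multiple of $\tilde\rho$, so generalized dominated convergence gives $\mathcal I(\tilde w)\to\mathcal I(w)$.

We may thus assume that $\|w\|_\infty<1$, that $w$ is continuous on the axis, and that $\rho=\rho_w$ is smooth and supported in a compact symmetric interval $K$. The function $r_0(\omega)=r(a(\omega),w(j\omega))$ is then continuous and even.

\subsubsection*{Concentrating the dissipation}
We now add a fast oscillation that runs along the boundary of the segment. The device of attaching analytic discs with a rapidly turning parameter comes from complex analysis \cite{Poletsky91,Bu92}.

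Fix $0<\eta<1$. For each $\omega_*\in K$ we construct a smooth function $q(\vartheta)=\sum_{k\ge1}c_ke^{-jk\vartheta}$ such that
\begin{itemize}
\item[(a)] $1+\re q\ge0$, with equality if $\operatorname{dist}(\vartheta,2\pi\mathbb Z)>\pi(r_0(\omega_*)+\eta)$;
\item[(b)] $|w(j\omega_*)+\rho(\omega_*)q(\vartheta)|<1$ for all $\vartheta$.
\end{itemize}
If $a(\omega_*)\ge1$, then $r_0(\omega_*)=1$ and we take $q=0$. If $\rho(\omega_*)=0$, we let $1+\re q$ be any smooth nonnegative periodic function of mean one that is supported within $\pi\eta$ of $2\pi\mathbb Z$.

Otherwise, $w(j\omega_*)$ lies in the segment $S_{a(\omega_*)}$. Let $\Phi$ map the unit disc conformally onto this segment, with $\Phi(0)=w(j\omega_*)$. It extends to a homeomorphism of the closures. By conformal invariance of harmonic measure, the preimage of the circular arc has length $2\pi r_0(\omega_*)$. After a rotation, this preimage is centered at $1$. Let $\tilde\Phi$ be the convolution of $\Phi(e^{-j\vartheta})$ with a smooth probability density supported in $[-\pi\eta,\pi\eta]$, and put
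\begin{equation*}
q=\frac{\tilde\Phi-w(j\omega_*)}{\rho(\omega_*)},\qquad\text{so that}\qquad1+\re q=\frac{a(\omega_*)+\re\tilde\Phi}{\rho(\omega_*)}.
\end{equation*}
Property (a) holds because $a(\omega_*)+\re z$ is nonnegative on the segment and zero on its chord. Property (b) holds because $\Phi$ is injective and the disc is strictly convex.

By continuity, (b) remains true with $\omega_*$ replaced by any $\omega$ in a neighborhood of $\omega_*$, on which also $r_0(\omega_*)\le r_0(\omega)+\eta$. Cover $K$ by finitely many such neighborhoods, with functions $q_i$, and take a subordinate smooth partition of unity $\psi_i$ on $K$. For $t_0>0$, put
\begin{equation*}
V(\omega,\vartheta)=\rho(\omega)\sum_i\psi_i(\omega)q_i(\vartheta),\qquad\rho_1(\omega)=\rho(\omega)+\re V(\omega,t_0\omega).
\end{equation*}
By (b), convexity, and compactness, $\sup_{\omega,\vartheta}|w(j\omega)+V(\omega,\vartheta)|<1$. By (a), the smooth function $\rho_1$ is nonnegative and is supported in the compact symmetric set
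\begin{equation*}
S=\{\omega\in K:\operatorname{dist}(t_0\omega,2\pi\mathbb Z)\le\pi(r_0(\omega)+2\eta)\}.
\end{equation*}
Summing over periods of length $2\pi/t_0$, we get $\limsup_{t_0\to\infty}|S|\le\int_K(r_0+2\eta)$.

We claim that, uniformly in $\omega$,
\begin{equation}
(\mathcal C\rho_1)(j\omega)=(\mathcal C\rho)(j\omega)+V(\omega,t_0\omega)+o(1),\qquad t_0\to\infty .
\label{eq:delay}
\end{equation}
Write $b=\rho\psi_i$ as $b(\omega)=\int_{\mathbb R}\check b(t)e^{-j\omega t}dt$, with $\check b\in L_1$. In this representation, $\mathcal C$ doubles the part with $t>0$ and deletes the rest, while multiplication by $e^{-jkt_0\omega}$ delays $\check b$ by $kt_0$. Therefore $\mathcal C[\re(c_kbe^{-jkt_0\omega})]$ differs from $c_kbe^{-jkt_0\omega}$ by at most $|c_k|\int_{|t|>t_0}|\check b|$. There are finitely many $i$, and each $q_i$ has absolutely summable coefficients. This proves (\ref{eq:delay}).

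For large $t_0$ we now have $\|\mathcal C\rho_1-\hat g\|_\infty<1$. The same bound holds for $\rho_1(-\omega)$, since $g$ is real, and hence for the even part $\rho_2$ of $\rho_1$. So $\hat f=\mathcal C\rho_2\in H_\infty$ satisfies
\begin{equation}
\|\hat f-\hat g\|_\infty<1,
\label{eq:strict}
\end{equation}
and its real part $\rho_2\ge0$ is smooth and supported in $S$. In particular, $R(1)\le|S|/2\pi$.

\subsubsection*{Sampling}
Keep $t_0$ fixed, and let $f(t)=\pi^{-1}\int\rho_2(\omega)e^{j\omega t}d\omega$ for $t\in\mathbb R$. With $\tau'=\tau+\sqrt\tau$, Poisson summation gives
\begin{equation*}
l(t)\triangleq\frac2{\tau'}\sum_{m\in\mathbb Z}\rho_2\!\left(\frac{2\pi m}{\tau'}\right)e^{2\pi jmt/\tau'}=\sum_{k\in\mathbb Z}f(t+k\tau').
\end{equation*}
Hence $\|l-f\|_{L_1[0,\tau]}\le\int_{|t|\ge\sqrt\tau}|f|\to0$. The function $l$ is the impulse response of a lossless/causal system $L$, and (\ref{eq:strict}) gives $\|G-L\|_\tau\le1$ for large $\tau$. The order of $L$ is at most the number of points $2\pi m/\tau'$ in $S$. Because $S$ is compact, this number is at most
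\begin{equation*}
\frac{\tau'}{2\pi}\bigl|S+[-\pi/\tau',\pi/\tau']\bigr|=\frac\tau{2\pi}|S|+o(\tau).
\end{equation*}
Thus $\limsup N(\tau,1)/\tau\le|S|/2\pi$ as well. By taking $\eta$ small and $t_0$ large, we can make $|S|/2\pi$ smaller than any number above $\mathcal I(w)$. The infimum over $w$ gives (\ref{eq:upper}), and Theorem~\ref{thm:long} follows.

\end{document}
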